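# One-sided Armijo rules and the price of constraints for Minty variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Armijo rule in a modified subgradient extragradient method of Tan and Cho tests only the inner product $\langle Mx-My,x-y\rangle$. We ask how much this one-sided information is worth. We consider variational inequalities in a real Hilbert space whose operator is bounded by $G$, is one-sided Lipschitz with constant $L$, and has a Minty solution within distance $R$ of the starting point. Let $0<\varepsilon\le G/16$. The basic iteration of Tan and Cho, with a trial step of order $1/L$, reaches natural residual $\varepsilon$ after $O(1+L^2G^2R^2/\varepsilon^4)$ evaluations of the operator. We construct a feasible set in $\ell^2$ on which no method, deterministic or randomized, improves this order, even if it knows the set completely. Without constraints, a new method needs only $O(1+L^2R^2\varepsilon^{-2}\log^3(G/\varepsilon))$ evaluations, which is optimal up to the logarithm. Constraints therefore raise the worst-case dimension-free exponent from 2 to 4. Under a two-sided Lipschitz condition it is 2 in both cases.

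**MSC:** 47J20, 47J25, 65K15, 68Q25

**Keywords:** Variational inequality; Minty solution; One-sided Lipschitz operator; Subgradient extragradient method; Oracle complexity

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. Two notions are used throughout.

**Definition 1.1.** Let $M:\mathcal H\to\mathcal H$.

(i) $M$ is *one-sided Lipschitz* with constant $L>0$ if $\langle Mx-My,x-y\rangle\le L\|x-y\|^2$ for all $x,y\in\mathcal H$.

(ii) A point $p\in C$ is a *Minty solution* if $\langle My,y-p\rangle\ge0$ for all $y\in C$.

For smooth $M$, condition (i) bounds the symmetric part of the derivative from above and leaves the skew part free. In general it does not imply continuity. Our problem is

$$\text{find }x^*\in C\text{ such that }\langle Mx^*,y-x^*\rangle\ge0\quad\text{for all }y\in C.\tag{VIP}$$

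If $M$ is pseudomonotone, every solution of (VIP) is a Minty solution. We measure accuracy by the natural residual

$$\operatorname{Res}(x)=L\,\|x-P_C(x-L^{-1}Mx)\|,$$

which equals $\|Mx\|$ when $C=\mathcal H$.

Projection methods for (VIP) include the extragradient method [2], the subgradient extragradient method [3], and the projection and contraction method [4]. Dong, Jiang and Gibali [5] combined the last two. Tan and Cho [1] extended that combination to bilevel problems. Their second algorithm accepts a step size $\lambda$, with trial point $y$, when

$$\lambda\langle Mw-My,w-y\rangle\le\mu\|w-y\|^2.\tag{Amj}$$

Inner-product tests of this type go back at least to Solodov and Tseng [6] and Sun [7]. The one-sided Lipschitz condition is what makes (Amj) hold for all pairs $w,y$ and all $\lambda\le\mu/L$. Moreover, the descent estimate in [1] uses pseudomonotonicity only to obtain a Minty solution, a hypothesis familiar from Solodov and Svaiter [8].

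Known complexity bounds control the full difference $Mx-My$. For a Lipschitz operator with a Minty solution, extragradient methods need $O(\varepsilon^{-2})$ evaluations on every feasible set; see Dang and Lan [9] and Huang and Zhang [10]. The extensions to Hölder operators [9] and to $(L_0,L_1)$-Lipschitz operators [11,12] also bound $\|Mx-My\|$. Weak monotonicity [13] is a one-sided condition, but with the opposite inequality. The ellipsoid method of [14] has a cost that grows with the dimension.

This leads to the following question. *If we assume only what (Amj) tests, how fast is the method of [1], and can any method be faster?* For a gradient operator the descent lemma gives $O(\varepsilon^{-2})$ with or without constraints. For general operators the answer turns out to depend on the feasible set.

Suppose that $M$ is one-sided Lipschitz, that $\|M\|\le G$, and that a Minty solution lies within distance $R$ of the starting point. For $0<\varepsilon\le G/16$, we prove the following bounds on the number of evaluations, up to constant factors and an additive constant.

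| Feasible set | Upper bound | Lower bound in $\ell^2$ |
|---|---|---|
| worst-case $C$ | $L^2G^2R^2/\varepsilon^4$ (Theorem 2.1) | $L^2G^2R^2/\varepsilon^4$ (Theorem 3.1) |
| $C=\mathcal H$ | $\dfrac{L^2R^2}{\varepsilon^2}\Big(\dfrac{\log(G/\varepsilon)}{\log\log(G/\varepsilon)}\Big)^3$ (Theorem 2.2) | $L^2R^2/\varepsilon^2$ (Theorem 3.2) |

The main results are Theorems 2.2 and 3.1, which to our knowledge are new. Theorems 2.1 and 3.2 follow by standard techniques and complete the picture. The lower bounds concern the Minty class, and we make no claim about its pseudomonotone subclass. They use the classical device of revealing one coordinate per evaluation [15,16]. Theorem 3.1 also exploits the difficulty of finding Brouwer fixed points, in the spirit of [17].

We close this section with three known facts.

**Lemma 1.1.** *For $x,v\in\mathcal H$, the function $\phi(t)=\|x-P_C(x-tv)\|$ is nondecreasing on $(0,\infty)$, and $\phi(t)/t$ is nonincreasing.*

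Indeed, monotonicity of the normal cone and the Cauchy–Schwarz inequality give $(\phi(s)-\phi(t))(\phi(s)/s-\phi(t)/t)\le0$, which implies both claims.

**Lemma 1.2** ([18,19]). *There is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its unit sphere.*

Composing this retraction with the projection onto the ball, we fix a map $\Phi:\ell^2\to\ell^2$ with Lipschitz constant $\kappa\ge1$ such that

$$\|\Phi(x)\|=1\ \text{ for all }x,\qquad \Phi(x)=x/\|x\|\ \text{ for }\|x\|\ge1.\tag{1.1}$$

The number $\kappa$ is an absolute constant.

**Lemma 1.3** (see [20]). *Let $S:\mathbb R^N\to\mathbb R^N$ be continuous and $\beta$-strongly monotone, and let $f$ be proper, convex and lower semicontinuous. Then $(S+\partial f)^{-1}$ is everywhere defined, single-valued, monotone and $\beta^{-1}$-Lipschitz.*

## 2. The algorithms and their complexity analysis

We fix $L,G,R>0$, a tolerance $0<\varepsilon\le G/16$ and a starting point $w_1$, and we assume the following.

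(A1) $C$ is a nonempty closed convex subset of $\mathcal H$.

(A2) There is a Minty solution $p$ with $\|w_1-p\|\le R$.

(A3) $M:\mathcal H\to\mathcal H$ is one-sided Lipschitz with constant $L$.

(A4) $\|Mx\|\le G$ for all $x\in\mathcal H$.

The upper bounds use (A4) only at the points where $M$ is evaluated.

### 2.1. Algorithm for constrained problems

The following scheme is [1, Algorithm 2.2] with the inertial and upper-level terms switched off and with trial step $\sigma_0/L$.

---

**Algorithm 2.1**

**Initialization:** Take $\sigma_0>0$, $\ell,\mu\in(0,1)$, $\delta\in(0,2/\mu)$ and $\tau\in(\delta/2,1/\mu)$.

**Step 1.** If $\operatorname{Res}(w_n)\le\varepsilon$, stop.

**Step 2.** Let $\lambda_n$ be the largest of the numbers $\sigma_0\ell^j/L$, $j=0,1,\dots$, for which $w_n$ and $y_n=P_C(w_n-\tau\lambda_nMw_n)$ satisfy (Amj).

**Step 3.** Compute $z_n=P_{T_n}(w_n-\delta\lambda_n\chi_nMy_n)$, where

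$$T_n=\{x:\langle w_n-\tau\lambda_nMw_n-y_n,\,x-y_n\rangle\le0\},$$

$$c_n=w_n-y_n-\tau\lambda_n(Mw_n-My_n),\qquad \chi_n=\frac{\langle w_n-y_n,c_n\rangle}{\|c_n\|^2}.$$

Set $w_{n+1}=z_n$ and return to Step 1.

---

**Lemma 2.1.** *Let (A1) and (A2) hold, and put $\rho=\delta/\tau\in(0,2)$. If $w_n\ne y_n$ and (Amj) holds, then $c_n\neq0$ and*

$$\|z_n-p\|^2\le\|w_n-p\|^2-\|w_n-z_n-\rho\chi_nc_n\|^2-\rho(2-\rho)(1-\tau\mu)^2\frac{\|w_n-y_n\|^4}{\|c_n\|^2}.\tag{2.1}$$

*Proof.* We follow [1, Lemma 2.4] and omit the index $n$. By (Amj),

$$\langle w-y,c\rangle\ge(1-\tau\mu)\|w-y\|^2>0,$$

so $c\ne0$ and $\chi>0$. Since $p\in C\subset T$,

$$\|z-p\|^2\le\|w-p\|^2-\|w-z\|^2-2\rho\chi\,\tau\lambda\langle My,z-p\rangle.$$

Assumption (A2) and the inclusion $z\in T$ give

$$\tau\lambda\langle My,z-p\rangle\ge\tau\lambda\langle My,z-y\rangle\ge\langle c,z-y\rangle=\chi\|c\|^2-\langle c,w-z\rangle.$$

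Substituting and completing the square, we obtain

$$\|z-p\|^2\le\|w-p\|^2-\|w-z-\rho\chi c\|^2-\rho(2-\rho)\chi^2\|c\|^2.$$

Finally, $\chi\|c\|\ge(1-\tau\mu)\|w-y\|^2/\|c\|$. □

**Remark 2.1.** Lemma 2.7 of [1] asserts that $\|c_n\|\le(1+\tau\mu)\|w_n-y_n\|$ under (Amj), and Lemma 2.8 there relies on this bound. The bound is false. If $C=\mathbb R^2$ and $M$ is $K$ times a quarter turn, then (Amj) accepts every step, while

$$\|c_n\|=(1+\tau^2\lambda_n^2K^2)^{1/2}\|w_n-y_n\|.$$

The convergence proof of [1, Theorem 2.2] can use (2.1) instead, because $\{c_n\}$ is bounded in that setting. For rates, however, the fourth power in (2.1) matters.

**Theorem 2.1.** *Under (A1)–(A4), Algorithm 2.1 stops after $O(1+L^2G^2R^2/\varepsilon^4)$ evaluations of $M$ and projections onto $C$. The implied constant depends only on $\sigma_0,\ell,\mu,\tau,\delta$.*

*Proof.* By (A3), every $\lambda\le\mu/L$ passes the test. Hence each line search makes a bounded number of trials, and

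$$\min\{\sigma_0,\ell\mu\}/L\le\lambda_n\le\sigma_0/L.$$

Put $c_0=\min\{1,\tau\sigma_0,\tau\ell\mu\}$. If $\operatorname{Res}(w_n)>\varepsilon$, Lemma 1.1 gives $\|w_n-y_n\|>c_0\varepsilon/L$. By (A4), $\|c_n\|\le\|w_n-y_n\|+2\tau\sigma_0G/L$.

The function $t\mapsto t^4/(t+2\tau\sigma_0G/L)^2$ is increasing and $\varepsilon\le G$. Therefore (2.1) yields

$$\|w_n-p\|^2-\|w_{n+1}-p\|^2\ge\frac{\rho(2-\rho)(1-\tau\mu)^2c_0^4}{(1+2\tau\sigma_0)^2}\cdot\frac{\varepsilon^4}{L^2G^2}.$$

The left-hand sides sum to at most $R^2$. □

### 2.2. Algorithm for unconstrained problems

Now let $C=\mathcal H$. Each point $y$ with $My\neq0$ supplies a half-space $\{x:\langle My,x-y\rangle\le0\}$ that contains $p$. After one forward step from $w_n$, this half-space may be very close to $w_n$, but only if $\|My\|$ is much larger than $\|Mw_n\|$. Our remedy is to keep stepping forward. We show that repeated failures force $\|M\|$ to grow geometrically, which (A4) forbids.

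---

**Algorithm 2.2**

**Initialization:** Let $m$ be the least positive integer with $(9m)^{m/2}\ge G/\varepsilon$. Put
$$\lambda=\frac1{4mL},\qquad a=\frac{\varepsilon}{16\sqrt m}.$$

**Step 1.** If $\|Mw_n\|\le\varepsilon$, stop. Otherwise set $y_0=w_n$.

**Step 2.** For $k=1,2,\dots$, compute $y_k=y_{k-1}-\lambda My_{k-1}$ until
$$\langle My_k,w_n-y_k\rangle\ge k\lambda a\|My_k\|.\tag{2.2}$$

**Step 3.** Set
$$w_{n+1}=w_n-\frac{\langle My_k,w_n-y_k\rangle}{\|My_k\|^2}My_k$$
and return to Step 1.

---

**Lemma 2.2.** *Under (A3) and (A4), Step 2 ends with $k\le m$ and $My_k\ne0$.*

*Proof.* Write $u_k=My_k$, $g_k=\|u_k\|$ and $Y_k=\sum_{j<k}u_j$, so that $w_n-y_k=\lambda Y_k$. Put $\vartheta=1-1/(4m)$ and note that $\vartheta\ge\vartheta^m\ge3/4$. Assumption (A3), applied to $y_k$ and $y_{k+1}$, gives

$$\langle u_{k+1},u_k\rangle\ge\vartheta g_k^2.\tag{2.3}$$

Since $g_0>\varepsilon$, all $g_k$ are positive.

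Suppose that (2.2) fails for $k=1,\dots,m$. Since $Y_0=0$, we then have

$$\langle u_k,Y_k\rangle\le ka\,g_k\qquad(0\le k\le m).\tag{2.4}$$

Define $q_k=\big((k+1)a+\|Y_k\|\big)/g_k$, and let $0\le k<m$. Inserting $u_k=Y_{k+1}-Y_k$ in (2.3) and using (2.4), we find

$$\vartheta g_k^2\le g_{k+1}\big((k+1)a+\|Y_k\|\big).$$

In other words,

$$g_{k+1}\ge\vartheta g_k/q_k.\tag{2.5}$$

Inequality (2.4) also gives $\|Y_{k+1}\|^2\le\|Y_k\|^2+(g_k+ka)^2$. Hence

$$\|Y_{k+1}\|\le\big(\|Y_k\|^2+g_k^2\big)^{1/2}+ka\le g_k\big(1+q_k^2/2\big)+ka.$$

Together with (2.5), this yields

$$q_{k+1}\le\frac{q_k}{\vartheta}\Big(1+\frac{q_k^2}{2}+\frac{2(k+1)a}{g_k}\Big).\tag{2.6}$$

We claim that

$$q_k\le\frac1{4\sqrt m}\quad\text{and}\quad g_k>(3\sqrt m)^k\varepsilon\qquad(0\le k\le m).$$

This holds for $k=0$, where $q_0=a/g_0<1/(16\sqrt m)$. Assume that it holds up to an index $k<m$. Then (2.5) gives $g_{k+1}\ge3\sqrt m\,g_k$. Multiplying the inequalities (2.6) for the indices $0,\dots,k$, we obtain

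$$q_{k+1}\le\frac43\,q_0\exp\Big(\frac1{32}+\frac18\sum_{j\ge0}\frac{j+1}{3^j}\Big)=\frac43e^{5/16}q_0<\frac1{4\sqrt m}.$$

This proves the claim. It gives $g_m>(9m)^{m/2}\varepsilon\ge G$, which contradicts (A4). □

**Theorem 2.2.** *Let $C=\mathcal H$ and let (A2)–(A4) hold. Then Algorithm 2.2 stops after at most*

$$1+2^{13}m^3\,\frac{L^2R^2}{\varepsilon^2}$$

*evaluations of $M$, where $m=O\big(\log(G/\varepsilon)/\log\log(G/\varepsilon)\big)$.*

*Proof.* Suppose that Step 2 of iteration $n$ ends at index $k_n$. Step 3 projects $w_n$ onto a half-space that contains $p$. By (2.2), it moves $w_n$ a distance of at least $k_n\lambda a$. Thus

$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-\frac{k_n^2\,\varepsilon^2}{2^{12}m^3L^2},$$

and so $\sum_nk_n^2\le2^{12}m^3L^2R^2/\varepsilon^2$. Iteration $n$ uses $k_n+1\le2k_n^2$ evaluations, and the final stopping test uses one more. The estimate for $m$ follows from its definition. □

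## 3. Worst-case examples and lower bounds

In this section $w_1=0$. A *method* knows $C,L,G,R,\varepsilon$ and learns about $M$ only by evaluating it at points of $\mathcal H$. It chooses these points and its output by arbitrary measurable rules, which may be randomized. All computations that involve only $C$ are free.

### 3.1. Hiding a path in a tree

Fix $N\ge1$. Let $\mathcal T$ be the set of words of lengths $1,\dots,N$ whose letters are positive integers. Words of length $N$ are called *leaves*, and $\omega|i$ denotes the prefix of $\omega$ of length $i$.

For a word $u$, let $\pi_u\in\ell^2(\mathcal T)$ be the indicator function of the set of its nonempty prefixes. For a leaf $\omega$, define

$$E_\omega:\ell^2(\mathcal T)\to\mathbb R^N,\qquad E_\omega v=(v_{\omega|1},\dots,v_{\omega|N}).$$

The adjoint $E_\omega^*$ is an isometry. Also $\|\pi_\omega\|=\sqrt N$ and $E_\omega\pi_\omega=\mathbf 1$, the all-ones vector.

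We work in $\mathcal H=\mathcal H_0\oplus\ell^2(\mathcal T)$, where $\mathcal H_0$ is $\ell^2$ or $\{0\}$. In both cases $\mathcal H$ is isometric to $\ell^2$. Given a threshold $\theta>0$, we call $x=(h,v)$ *quiet below* a word $u$ if $|v_{u'}|\le\theta$ for every word $u'$ that has $u$ as a prefix, including $u$ itself.

**Lemma 3.1.** *Let $\{M_\omega\}$ be continuous operators indexed by the leaves. Assume that, whenever $x$ is quiet below $u$, all leaves $\omega$ with prefix $u$ give the same value $M_\omega x$, and this value gives $\operatorname{Res}(x)>\varepsilon$. Then, for every method making fewer than $N$ evaluations, there is a leaf $\omega$ such that its output on $M_\omega$ has residual greater than $\varepsilon$ with probability at least $1/2$.*

*Proof.* We may assume that the method evaluates at $x^1,\dots,x^{N-1}$ and outputs $x^N$. We simulate it while choosing the letters of $\omega$.

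Suppose that $\omega_1,\dots,\omega_{t-1}$ and the random point $x^t=(h^t,v^t)$ have been defined. For each outcome, only finitely many coordinates of $v^t$ exceed $\theta$ in absolute value. So $x^t$ is quiet below $(\omega_1,\dots,\omega_{t-1},j)$ for all large $j$. By dominated convergence, there is a nonrandom letter $\omega_t$ such that $x^t$ is quiet below $(\omega_1,\dots,\omega_t)$ with probability at least $1-1/(2N)$. If $t<N$, we answer with $M_{(\omega_1,\dots,\omega_t,1,\dots,1)}x^t$, which defines $x^{t+1}$.

With probability at least $1/2$, all $N$ of these events occur. In that case every answer equals $M_\omega x^t$, so the simulation coincides with the run on $M_\omega$. Moreover, $\operatorname{Res}(x^N)>\varepsilon$. □

We will also use the switch function

$$s(t)=\min\{1,\max\{0,2t-1\}\}.$$

It vanishes for $t\le1/2$ and satisfies

$$(s(t)-s(t'))(t-t')\ge\tfrac12(s(t)-s(t'))^2\quad(t,t'\in\mathbb R),\qquad 1-s(t)\le2(1-t)\quad(t\le1).\tag{3.1}$$

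### 3.2. The constrained example

The operator will have two components. The first is a small field, built from $\Phi$, that never vanishes. It keeps the residual large, but it violates the Minty inequality by an amount of order $\varepsilon^2/L$.

The second component is the negative of a monotone operator, so it costs nothing in (A3). It satisfies the Minty inequality with enough slack to cover that violation. The first component is switched off only at the end of a hidden path of length $N$.

The next lemma supplies the second component. Put

$$\Delta=\{b\in\mathbb R^N:1\ge b_1\ge\dots\ge b_N\ge0\},\qquad V_k=\operatorname{span}\{e_1,\dots,e_k\},\qquad\eta=\frac1{100N},$$

with $V_0=\{0\}$.

**Lemma 3.2.** *There is a map $B:\mathbb R^N\to\mathbb R^N$ with the following properties.*

(i) *$B$ is monotone and Lipschitz, and $\|Bb\|\le2$ for all $b$.*

(ii) *$\langle Bb,\mathbf 1-b\rangle\ge(1-b_N)/8$ for all $b\in\Delta$.*

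(iii) *Let $1\le t\le N$. On the set where $|b_i|\le\eta$ for all $i\ge t$, the value $Bb$ lies in $V_t$ and depends only on $b_1,\dots,b_t$.*

*Proof.* We use the conventions $b_0=1$, $b_{N+1}=0$ and $e_0=e_{N+1}=0$. For $\nu\in\{0,1\}$, let $\alpha_j^\nu=1/4$ if $j\equiv\nu\pmod2$, and let $\alpha_j^\nu=0$ otherwise. Define the affine maps

$$A_\nu b=\sum_{j=0}^N(b_j-b_{j+1})\big((1-\alpha_j^\nu)e_j+\alpha_j^\nu e_{j+1}\big).$$

*Construction and proof of (i).* Let $\xi=b-b'$, so that $\xi_0=\xi_{N+1}=0$, and put $q_j=\xi_j-\xi_{j+1}$. Then

$$\langle A_\nu b-A_\nu b',\xi\rangle=\sum_{j=0}^N\Big(\frac{\xi_j^2-\xi_{j+1}^2}{2}+\big(\tfrac12-\alpha_j^\nu\big)q_j^2\Big)\ge\frac14\|q\|^2.$$

We also have $\|A_\nu b-A_\nu b'\|\le\frac54\|q\|$. Since $q=0$ implies $\xi=0$, the map $A_\nu$ is an affine bijection. The two inequalities show that its inverse is $\frac4{25}$-strongly monotone.

Let $f(u)=\eta\|u\|_1$ for $\|u\|\le1$, and let $f(u)=+\infty$ otherwise. Define

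$$B_\nu=(A_\nu^{-1}+\partial f)^{-1},\qquad B=B_0+B_1.$$

By Lemma 1.3, each $B_\nu$ is monotone and $\frac{25}4$-Lipschitz. Its values lie in the unit ball. This proves (i).

*Proof of (ii).* Let $b\in\Delta$ and put $t_j=1-b_j$, so that $0=t_0\le\dots\le t_N\le1$. Since $\alpha_j^0+\alpha_j^1=1/4$,

$$\begin{aligned}\langle A_0b+A_1b,\mathbf 1-b\rangle&=\sum_{j=0}^{N-1}(t_{j+1}-t_j)\big(\tfrac74t_j+\tfrac14t_{j+1}\big)+\tfrac74b_Nt_N\\&\ge\tfrac14t_N^2+\tfrac14b_Nt_N=\tfrac14t_N.\end{aligned}\tag{3.2}$$

The numbers $b_j-b_{j+1}$ are nonnegative and sum to one, so $u=A_\nu b$ lies in the unit ball. Choose $\zeta\in\eta\,\partial\|\cdot\|_1(u)\subset\partial f(u)$. Then $u=B_\nu(b+\zeta)$ and $\|\zeta\|\le\eta\sqrt N$. Hence

$$\|B_\nu b-A_\nu b\|\le\tfrac{25}4\eta\sqrt N.$$

Since $\|\mathbf 1-b\|\le\sqrt N\,t_N$, replacing $A_0+A_1$ by $B$ changes the left-hand side of (3.2) by at most $\frac{25}2\eta Nt_N=t_N/8$. This proves (ii).

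*Proof of (iii).* Fix $\nu$, and choose $k\in\{t-1,t\}$ with $\alpha_k^\nu=0$. Then $A_\nu$ maps $V_k$ into itself. Being affine and injective, it maps $V_k$ onto itself, so $A_\nu^{-1}V_k=V_k$.

By Lemma 1.3, applied in $V_k$, there is a unique $u\in V_k$ with

$$P_{V_k}b-A_\nu^{-1}u\in\partial(f|_{V_k})(u).$$

This $u$ depends only on $b_1,\dots,b_k$. The left-hand side has the form $\eta\zeta+\beta u$, where $\zeta\in V_k$ is a subgradient of $\|\cdot\|_1$ at $u$ and $\beta u$ is normal to the unit ball at $u$.

For $i>k$ we have $u_i=0$ and $|b_i|\le\eta$. Therefore $\zeta+\eta^{-1}(b-P_{V_k}b)$ is also a subgradient of $\|\cdot\|_1$ at $u$. It follows that $b-A_\nu^{-1}u\in\partial f(u)$, that is, $B_\nu b=u$. This proves (iii). □

**Theorem 3.1.** *Let $0<\varepsilon\le G/16$ and suppose that*

$$N:=\Big\lfloor\frac{L^2G^2R^2}{(512\kappa)^2\,\varepsilon^4}\Big\rfloor\ge1.$$

*There is a bounded closed convex set $C\subset\ell^2$, depending only on $L,G,R,\varepsilon$, with the following property. For every method making fewer than $N$ evaluations, there is a Lipschitz continuous operator satisfying (A2)–(A4) on which the output has residual greater than $\varepsilon$ with probability at least $1/2$.*

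*Proof.* Take $\mathcal H_0=\ell^2$ and set

$$r=\frac{4\kappa\varepsilon}{L},\qquad d=\frac{512\kappa\varepsilon^2}{LG}.$$

Then $Gd/4=32\varepsilon r$ and $d\sqrt N\le R$. Let $\mathcal K$ be the closed convex hull of $0$ and all the vectors $\pi_u$, $u\in\mathcal T$. Define

$$C=\{h\in\mathcal H_0:\|h\|\le2r\}\times d\,\mathcal K.$$

Each $E_\omega\pi_u$ has the form $(1,\dots,1,0,\dots,0)$, so $E_\omega\mathcal K\subset\Delta$ for every leaf $\omega$.

For $x=(h,v)$, write $b=E_\omega v/d$ and define

$$M_\omega x=\Big(2\varepsilon\,(1-s(b_N))\,\Phi(h/r),\ \ -\frac G4E_\omega^*\big(Bb+s(b_N)e_N\big)\Big).$$

This operator is Lipschitz continuous. It satisfies (A4) because $\|M_\omega x\|^2\le4\varepsilon^2+(3G/4)^2\le G^2$.

*Verification of (A3).* Take $x=(h,v)$ and $x'=(h',v')$, and put $D=|s(b_N)-s(b_N')|$. By (1.1), (3.1) and the monotonicity of $B$,

$$\begin{aligned}\langle M_\omega x-M_\omega x',x-x'\rangle&\le\frac{2\varepsilon\kappa}{r}\|h-h'\|^2+2\varepsilon D\|h-h'\|-16\varepsilon rD^2\\&\le\Big(\frac{2\varepsilon\kappa}{r}+\frac{\varepsilon}{16r}\Big)\|h-h'\|^2\\&\le L\|x-x'\|^2.\end{aligned}$$

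*Verification of (A2).* Let $p=(0,d\pi_\omega)$. Then $p\in C$ and $\|p\|\le R$. By (1.1), $\langle\Phi(h/r),h\rangle\ge-r$ for every $h$. If $x\in C$, then $b\in\Delta$, and so (3.1) and Lemma 3.2(ii) give

$$\begin{aligned}\langle M_\omega x,x-p\rangle&\ge-2\varepsilon r\,(1-s(b_N))+32\varepsilon r\big(\langle Bb,\mathbf 1-b\rangle+s(b_N)(1-b_N)\big)\\&\ge-4\varepsilon r(1-b_N)+4\varepsilon r(1-b_N)=0.\end{aligned}$$

*Verification of the hypothesis of Lemma 3.1.* Take $\theta=\eta d$. Let $x$ be quiet below a word $u$ of length $t$, and let $\omega$ be a leaf with prefix $u$. Then $|b_i|\le\eta$ for all $i\ge t$, and in particular $s(b_N)=0$. The numbers $b_1,\dots,b_t$ and the restriction of $E_\omega^*$ to $V_t$ are determined by $x$ and $u$. By Lemma 3.2(iii), $M_\omega x$ is the same for all such leaves.

It remains to bound the residual. The first component of $x-L^{-1}M_\omega x$ is

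$$\tilde h=h-\frac{2\varepsilon}{L}\Phi(h/r),\qquad\text{where}\quad\frac{2\varepsilon}L\le\frac r2.$$

If $\|h\|\le r$, then $\tilde h$ lies in the ball of radius $2r$, and its distance from $h$ is exactly $2\varepsilon/L$. If $\|h\|>r$, then $\|\tilde h\|=\|h\|-2\varepsilon/L$, and projecting onto that ball cannot increase the norm. Since $C$ is a product, $\operatorname{Res}(x)\ge2\varepsilon$ in both cases.

Lemma 3.1 completes the proof. □

**Remark 3.1.** The same bound holds in sufficiently high finite dimension for deterministic methods whose evaluation points and output stay in a prescribed ball. Such a point has a bounded number of coordinates above $\theta$, so a finite alphabet suffices in Lemma 3.1.

We also replace $\mathcal H_0$ by $\mathbb R^{2N}$ and $\Phi$ by $J^*\Phi J$, where the linear isometry $J:\mathbb R^{2N}\to\ell^2$ is built during the run. For each of the $N$ points, we extend $J$ by at most two dimensions, so that $h$ lies in its domain and $\Phi(Jh/r)$ lies in its range. At the end we extend $J$ to all of $\mathbb R^{2N}$.

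The resulting map is $\kappa$-Lipschitz, has norm at most one, and equals $x/\|x\|$ outside the unit ball. It has norm exactly one at the $N$ arguments $h/r$ that occur in the run. These are the only properties of $\Phi$ used in the proof.

### 3.3. The unconstrained example

A simple chain shows that the power of $\varepsilon$ in Theorem 2.2 cannot be improved, even under a two-sided condition.

**Theorem 3.2.** *Let $C=\mathcal H=\ell^2$ and $0<\varepsilon\le G/16$, and suppose that $N:=\lfloor L^2R^2/(48\varepsilon)^2\rfloor\ge1$. For every method making fewer than $N$ evaluations, there is an $L$-Lipschitz operator satisfying (A2)–(A4) on which the output has residual greater than $\varepsilon$ with probability at least $1/2$.*

*Proof.* Take $\mathcal H_0=\{0\}$ and $d=48\varepsilon/L$. With $b_0=1$, define $Q:\mathbb R^N\to\mathbb R^N$ by

$$(Qb)_i=s(b_{i-1})\,P_{[-1,1]}(b_i-1).$$

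This map is $3$-Lipschitz, and $\langle Qb,b-\mathbf 1\rangle\ge0$ for all $b$. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^N$, and put

$$M_\omega v=16\varepsilon\,E_\omega^*\,\Pi\,Q(E_\omega v/d).$$

Then $M_\omega$ is $L$-Lipschitz and bounded by $16\varepsilon\le G$. Since $\Pi$ multiplies each vector by a positive scalar, $d\pi_\omega$ is a Minty solution, and its norm is at most $R$.

Take $\theta=d/2$. Suppose that $v$ is quiet below $\omega|t$, and put $b=E_\omega v/d$. Then $Qb$ lies in $V_t$ and depends only on $b_1,\dots,b_t$. At the first index $i$ with $b_i<3/4$, we have $|(Qb)_i|\ge\frac12\cdot\frac14$. Hence $\|M_\omega v\|\ge2\varepsilon$, and Lemma 3.1 applies. □

## 4. Conclusions

For bounded one-sided Lipschitz operators with a Minty solution, the basic Armijo iteration of Tan and Cho with a trial step of order $1/L$ has the optimal dimension-free complexity $L^2G^2R^2/\varepsilon^4$ over general feasible sets. Without constraints, a chain of forward steps saves a factor $(G/\varepsilon)^2$ up to logarithms. Under a two-sided Lipschitz condition there is no such gap, by [9] and Theorem 3.2.

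We have not determined the exact logarithmic factor in the unconstrained case. Nor have we determined which exponent holds for particular feasible sets, such as boxes.
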